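# When Self-Correction Overcorrects: Sharp Stability Thresholds for Iterated In-context Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) explain self-correction by showing that a transformer can run gradient descent on a ranking loss over its own responses. We ask whether repeating this procedure leads to the right answer. We study the long-context limit in which each round samples $d$-dimensional responses at temperature $T$, ranks them with a critic of sharpness $\beta$, and minimizes their loss. A critic that is sharper than the loss assumes always makes the model overshoot, and the error can grow exponentially even when the critic is perfect. For the Bradley–Terry loss, the loop converges from every initial answer if and only if

$$\frac{4}{\beta^2}+\frac{9(d-1)T^2}{\pi^2}\ge 1 .$$

For the Plackett–Luce loss with a perfect critic, exponential divergence sets in exactly below $T=2/(1+\sqrt{4d-3})$, and we prove global convergence above $1+O(d^{-1/2})$ times this temperature. Finally, keeping earlier rounds in the context makes the Bradley–Terry loop converge at every temperature, at a polynomial rate whose exponent we identify.

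## 1 Introduction

> *"To go too far is as bad as to fall short."* — Analects, Book XI

A language model can often improve an answer by generating attempts, having them criticized, and trying again. Wang et al. [1] model this ability as *in-context alignment*. The context holds responses and their rewards, and the transformer performs gradient descent on a Bradley–Terry (BT) or Plackett–Luce (PL) loss with a squared-error score. They argue that the accuracy of the critic governs the success of self-correction.

Their theorems identify the loss that is optimized. They do not locate its optimum, or say what happens when that optimum generates the next context. This suggests a basic question: *given an accurate critic, a long context, and enough depth to minimize the loss, does repeated self-correction reach the truth?*

We show that it need not. The squared-error score has no separate parameter for confidence, so the model can only express a stronger preference by moving its answer farther from the sampled responses. It therefore reads a decisive critic as evidence that the truth is far away. Diverse responses counteract this error, because they view the truth from different angles. The balance between the two effects produces a critical sampling temperature of order $d^{-1/2}$.

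We compute this temperature exactly. For BT we obtain the full convergence region in terms of critic sharpness, temperature and dimension. The main tool is a global inequality that converts sampling variance into an equivalent amount of critic noise. For PL we obtain the exact threshold for divergence and an asymptotically matching condition for global convergence. We then show that memory removes the instability for BT.

## 2 Formulation

### 2.1 Self-correction as a Closed Loop

As in [1], all responses share a query $x$ with $\|x\|=1$, and the ground truth is $\theta=W^*x\in\mathbb R^d$. We assume $d\ge2$. The alignment model depends on its weights only through its answer $w=Wx$, and gives a response $y$ the score $-\|w-y\|^2$.

Starting from an answer $z$, one round has three steps.

1. **Generate.** Draw $N$ independent responses with density proportional to $\exp(-\|z-y\|^2/T)$. That is, $y_i\sim\mathcal N(z,\frac T2I)$, where $T>0$ is the temperature.
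2. **Criticize.** Assign rewards $r_i=-\|\theta-y_i\|^2+G_i/\beta$, with independent standard Gumbel variables $G_i$.
3. **Realign.** Replace $z$ by the minimizer of an alignment loss on this context.

The sharpness $\beta\in(0,\infty]$ measures critic quality. At $\beta=1$ the ranking follows the PL model of [1] with answer $\theta$. At $\beta=\infty$ the critic is perfect.

### 2.2 Theoretical Setup

**Alignment losses.** If $r_i>r_j$, the BT loss of the pair is

$$\ell_{ij}(w)=\ell_{ji}(w)=\log\big(1+e^{\|w-y_i\|^2-\|w-y_j\|^2}\big).$$

We consider its average over all pairs, and the normalized PL loss of the whole ranking:

$$\widehat L_{\rm BT}=\binom N2^{-1}\sum_{i<j}\ell_{ij},\qquad
\widehat L_{\rm PL}=\frac1N\sum_i\Big(\|w-y_i\|^2+\log\frac1N\sum_{j:\,r_j\le r_i}e^{-\|w-y_j\|^2}\Big).$$

Both are convex in $w$, since $\|w\|^2$ cancels in every term. For $\widehat L_{\rm PL}$ we always take $\beta=\infty$.

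**Proposition 2.1.** *As $N\to\infty$, each loss converges pointwise in probability to a strictly convex function, $L_{\rm BT}(w;z)$ or $L_{\rm PL}(w;z)$, with a unique minimizer $\Phi(z)$. The empirical minimizers exist with probability tending to one and converge in probability to $\Phi(z)$.*

**The loop.** We study the long-context dynamics $z_{t+1}=\Phi(z_t)$. By rotational symmetry, $\Phi(\theta)=\theta$ and

$$\Phi(z)=z+k(\rho)(\theta-z),\qquad \rho=\|z-\theta\|>0 .$$

We call $k(\rho)$ the *gain*. A round multiplies the error by $|1-k(\rho)|$. It overshoots if $k>1$ and makes the answer worse if $k>2$.

## 3 Main Results

All proofs are in Appendix B.

### 3.1 A Solvable Case: The Bradley–Terry Model

Define

$$\mathsf k(\gamma)=\sqrt{\frac{\pi^2+3\gamma T^2}{\pi^2/\beta^2+3\gamma T^2}}.$$

**Theorem 3.1.** *For the BT loss and every $\rho>0$,*

$$k(\rho)=\mathsf k(\gamma)\quad\text{for some }\gamma\text{ with}\quad d-1<\gamma<\tfrac{\pi^2}{6}(d+2).$$

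*Moreover, $k(\rho)\to\mathsf k(d-1)$ as $\rho\to\infty$. For fixed $\rho$, the gain is strictly increasing in $\beta$.*

Thus a critic with $\beta=1$ gives the truth in one round, and every improvement of that critic makes the result of the round strictly worse. For $\beta>1$, the upper bound on the gain is approached at infinity. This gives an exact convergence criterion.

**Theorem 3.2.** *The BT loop converges to $\theta$ from every initial answer if and only if*

$$\frac4{\beta^2}+\frac{9(d-1)T^2}{\pi^2}\ge1. \tag{1}$$

*If (1) fails, then from every sufficiently distant start,*

$$\frac{\|z_{t+1}-\theta\|}{\|z_t-\theta\|}\longrightarrow\mathsf k(d-1)-1>1 .$$

*If $4/\beta^2+\frac32(d+2)T^2<1$, the error grows exponentially from every $z_0\ne\theta$.*

For a perfect critic, the critical temperature is $\pi/(3\sqrt{d-1})$.

### 3.2 Extension to Longer Rankings

One might expect listwise losses to avoid the problem. First split the context into lists of a fixed length $n$ and average their PL losses. Let $L_n$ be the expected negative PL log-likelihood of one list.

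**Proposition 3.3.** *Fix $n\ge2$ and $\beta\in(0,\infty]$. For all large $\rho$, the loss $L_n$ has a unique minimizer, and its gain tends to $\mathsf k(d-1)$ as $\rho\to\infty$. In particular, distant starts diverge exponentially whenever (1) fails.*

Ranking the entire context as one list does change the threshold. Put

$$T_c=\frac{2}{1+\sqrt{4d-3}} .$$

**Theorem 3.4.** *For $L_{\rm PL}$ with a perfect critic, $1<k(\rho)<1+1/T$ for every $\rho>0$. As $\rho\to\infty$, the error multiplier $k(\rho)-1$ tends to the positive root $\lambda_\infty$ of*

$$(d-1)T^2\lambda(1+\lambda)=2(1-T\lambda). \tag{2}$$

*Furthermore:*

1. *If $T<T_c$, the error grows exponentially from every sufficiently distant start.*
2. *If $T>T_c$, every trajectory is bounded.*
3. *If $T\ge2/(2\sqrt d-1)$, every trajectory converges geometrically to $\theta$.*

The temperatures in parts 2 and 3 have ratio $1+O(d^{-1/2})$. We do not prove convergence between them, and we make no claim about trajectories at $T=T_c$.

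These results clarify three ingredients of self-correction.

1. **The critic must match the loss.** The BT loop converges globally at all temperatures exactly when $\beta\le2$, that is, when the critic is at most twice as sharp as the loss assumes.
2. **Diversity stabilizes the loop.** With a perfect critic, nearly greedy sampling is unstable for both losses.
3. **More depth can hurt.** In [1], more layers implement more gradient steps. Let $k_0=\lim_{\rho\to0}k(\rho)$ for BT. If a round takes $J$ gradient steps of size $\eta$ from $z$, its gain at $\theta$ is $k_0(1-(1-\eta a)^J)$ for a constant $a>0$ (Appendix B.3). Under the last condition of Theorem 3.2, $k_0>2$. For small $\eta$, the truth is then attracting when $J=1$ and repelling when $J$ is large.

**Relation to Earlier Analyses.** The closest results differ from ours as follows.

- **One update vs. the closed loop.** Wang et al. [1] construct the gradient update on a given context. We locate its limit and analyze the iteration.
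- **Cyclic vs. consistent preferences.** Chen et al. [2] show that iterative preference optimization can oscillate under Condorcet cycles, and give a regime in which it contracts. Our divergence occurs with a noiseless, transitive critic whose reward belongs to the model class.
- **Overconfidence vs. a wrong answer.** Azar et al. [3] observe that deterministic preferences drive unconstrained BT rewards to infinity. Here every round has a finite optimum, and overconfidence displaces the answer by an amount we quantify.

## 4 Stabilizing Self-correction with Memory

So far each round has discarded the previous context. Suppose instead that the comparisons made within every earlier round are kept:

$$z_{t+1}=\arg\min_w\sum_{s=0}^tL_{\rm BT}(w;z_s). \tag{3}$$

**Theorem 4.1.** *For every $T>0$, $\beta\in(0,\infty]$ and $z_0$, the iteration (3) is well defined and converges to $\theta$. Either it reaches $\theta$ in finitely many rounds, or*

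$$\|z_t-\theta\|=t^{-k_0+o(1)}.$$

*The exponent $k_0$ is positive and nondecreasing in $\beta$.*

The gain that destabilizes the memoryless loop becomes the convergence exponent. With memory, a better critic never lowers this exponent.

## 5 Conclusion

Minimizing the in-context alignment loss does not by itself guarantee self-correction. A perfect critic always causes overshoot, and below an explicit temperature the overshoot compounds exponentially. For BT, convergence is restored by a matched critic, sufficiently diverse samples, or memory. Our results concern the long-context limit with Gaussian sampling. Finite-context fluctuations and the remaining temperature interval in Theorem 3.4 are left open.

# Appendix

## A Additional Related Work

**Iterated alignment.** Guarantees for other self-improvement schemes appear in [4, 5], and collapse in iterative RLHF is studied in [6]. Our loop is an instance of repeated risk minimization in performative prediction [7]. The idea that accumulating data stabilizes a self-training loop appears in [8].

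**Misspecified likelihoods.** It is classical that, under suitable designs, a wrong link function preserves the direction of a regression coefficient while changing its scale [9]. The PL loss is a Cox partial likelihood, whose limit under misspecification is studied in [10]. The square-root form of $\mathsf k$ resembles the approximate attenuation formula for logistic models with Gaussian effects [11]. A different bias of the BT optimum, in language world models, is studied in [12].

## B Proofs

Throughout, $\theta=0$ and $z=\rho e$, where $e$ is the first coordinate vector. We write $\xi$ for a standard Gaussian vector.

### B.1 Proof of Proposition 2.1

Strict convexity and existence of the population minimizers are shown in Step 1 of B.2 and of B.5. We use the following standard result [13, Theorem 2.7]. Suppose finite convex random functions on $\mathbb R^d$ converge pointwise in probability to a function with a unique minimizer. Then their minimizers exist with probability tending to one and converge to it in probability.

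It remains to prove pointwise convergence. For BT this is the law of large numbers for U-statistics, and $L_{\rm BT}=\mathbb E\,\ell_{12}$.

For PL, put $D_j=\|w-y_j\|^2$. Conditioning on $y_1$ shows that the first summand of $\widehat L_{\rm PL}$ converges almost surely to

$$D_1+\log\mathbb E\big[e^{-D_2}\mathbf 1\{\|y_2\|\ge\|y_1\|\}\mid y_1\big]. \tag{4}$$

By exchangeability, it suffices to bound this summand in $L^2$, uniformly in $N$. Then $\widehat L_{\rm PL}$ differs by $o(1)$ in $L^1$ from an average of independent copies of (4), and $L_{\rm PL}$ is the expectation of (4).

Let $n_1=\#\{j:r_j\le r_1\}$. It is uniform on $\{1,\dots,N\}$, so $\log(N/n_1)$ is bounded in $L^2$. Jensen's inequality and exchangeability give

$$\mathbb E\Big(\log\frac1{n_1}\sum_{r_j\le r_1}e^{-D_j}\Big)^2
\le\mathbb E\frac1{n_1}\sum_{r_j\le r_1}D_j^2
=\mathbb E\Big[D_1^2\sum_{n=n_1}^N\frac1n\Big]
\le\mathbb E\Big[D_1^2\Big(1+\log\frac N{n_1}\Big)\Big].$$

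The last expression is bounded by Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 3.1

The proof has three steps. We derive an equation for the gain, compare sampling variance with critic noise, and compute the limit at infinity.

**Step 1: the gain equation.** Let $\Lambda$ be a centered logistic variable of variance one, and let $\varphi(s)=\mathbb Ee^{-s\Lambda^2/2}$. For $K\ge0$ and $\tau>0$, define

$$V_K(x)=\varphi\Big(\frac K{\|x\|^2}\Big)\frac x{\|x\|},\qquad
F(\rho;K,\tau)=\mathbb E\,\big\langle e,V_K(\rho e+\sqrt\tau\,\xi)\big\rangle .$$

For $a\ge0$ we have $\tanh a=\Pr(\pi|\Lambda|/\sqrt{12}\le a)$. Integrating this against $ve^{-v^2/2}\,dv$ on $(0,\infty)$, with $a=\alpha\|x\|v$, gives

$$\mathbb E\big[\xi\tanh(\alpha\langle\xi,x\rangle)\big]=\sqrt{2/\pi}\;V_{\pi^2/(12\alpha^2)}(x). \tag{5}$$

This also holds for $\alpha=\infty$, with the sign function in place of $\tanh$. By (5), $V_K(x)$ is smooth for $K>0$. Its first derivative in $K$ and its first two derivatives in $x$ are bounded, locally uniformly in $K$.

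For two responses, $\delta=y_1-y_2\sim\mathcal N(0,TI)$ and $\bar y=(y_1+y_2)/2\sim\mathcal N(z,\frac T4I)$ are independent. Let $\epsilon=\operatorname{sign}(r_1-r_2)$. Then

$$\ell_{12}(w)=\log\big(2\cosh\langle w-\bar y,\delta\rangle\big)-\epsilon\langle w-\bar y,\delta\rangle,\qquad
\mathbb E[\epsilon\mid y_1,y_2]=-\tanh(\beta\langle\bar y,\delta\rangle).$$

In particular, $L_{\rm BT}$ has a positive definite Hessian. Set

$$\tau_0=\frac T4,\qquad K_\beta=\frac{\pi^2}{12T\beta^2},\qquad f=F(\cdot\,;K_1,\tau_0),\qquad h=F(\cdot\,;K_\beta,\tau_0).$$

Both $f$ and $h$ are smooth and odd. By (5), for real $w$ and $\rho$,

$$\nabla L_{\rm BT}(we;\rho e)=\sqrt{2T/\pi}\,\big[f(w-\rho)+h(\rho)\big]e. \tag{6}$$

Hence $f'>0$, and bounded convergence gives $f(\infty)=1$.

If $X\sim\mathcal N(\rho e,\tau I)$ with $\rho>0$, reflection in $e^\perp$ shows that

$$\mathbb E\big[X_1\mid\|X\|\big]>0. \tag{7}$$

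So $0<h(\rho)<1$, and $F$ is strictly decreasing in $K$. The minimizer therefore exists, and its gain is the unique solution of

$$f(k\rho)=h(\rho). \tag{8}$$

This solution is positive, continuous in $\rho$, and strictly increasing in $\beta$.

**Step 2: exchanging sampling variance for critic noise.**

**Lemma B.1.** *For $\rho,K,\tau>0$, we have $\partial_KF<0$ and*

$$d-1<\frac{\partial_\tau F}{\partial_KF}<\frac{\pi^2}6(d+2).$$

*Proof.* Tilt the law of $\Lambda$ by $e^{-s\Lambda^2/2}$. Write $\mathbb E_s$ for the tilted expectation, and put $v=\mathbb E_s\Lambda^2$ and $v_4=\mathbb E_s\Lambda^4$. Then $\varphi'=-v\varphi/2$ and $\varphi''=v_4\varphi/4$.

For a radial field $\psi(R)x/R$ with $R=\|x\|$, the Laplacian has profile $\psi''+(d-1)(\psi'/R-\psi/R^2)$. With $s=K/R^2$, we obtain

$$\partial_KV_K=-\frac{v\varphi}{2R^2}\frac xR,\qquad \tfrac12\Delta V_K=\gamma(s)\,\partial_KV_K,$$

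where

$$\gamma(s)=(d-1)\Big(\frac1v-s\Big)+\frac{s(3v-sv_4)}v .$$

By the heat equation and (7), $\partial_KF<0$, and $\partial_\tau F/\partial_KF$ is an average of $\gamma(s)$ with positive weights. It suffices to bound $\gamma(s)$ for $s>0$.

The logistic law is a scale mixture of centered Gaussians [14]. Tilting preserves this property, so $v_4\ge3v^2$. Thus $v'=-(v_4-v^2)/2\le-v^2$. Since $v(0)=1$, it follows that $1/v-s\ge1$.

Write the density of $\Lambda$ as $e^{-U}$. Then $U'(x)=\frac\pi{\sqrt3}\tanh\frac{\pi x}{2\sqrt3}$, so $0<xU'(x)\le\pi^2x^2/6$ for $x\ne0$. Integration by parts gives

$$1-sv=\mathbb E_s[\Lambda U'(\Lambda)]\le\frac{\pi^2}6v,\qquad 3v-sv_4=\mathbb E_s[\Lambda^3U'(\Lambda)]>0 .$$

These facts give $\gamma(s)>d-1$. For the upper bound, $v_4\ge3v^2$ and $sv<1$ imply

$$\frac{s(3v-sv_4)}v\le3sv\Big(\frac1v-s\Big)<3\Big(\frac1v-s\Big).$$

Hence $\gamma(s)<(d+2)(1/v-s)\le(d+2)\pi^2/6$. ∎

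The function $F$ is scale invariant: $F(k\rho;k^2K,k^2\tau)=F(\rho;K,\tau)$. So (8) says that $F(k\rho;\cdot,\cdot)$ takes the same value at $(K_1,\tau_0)$ and at $(k^2K_\beta,k^2\tau_0)$.

If these points coincide, then $k=\beta=1$ and any $\gamma$ works. Otherwise apply Rolle's theorem on the segment joining them. The function is continuous on this segment, and $K>0$ in its interior. We get

$$k^2K_\beta-K_1+\gamma(k^2-1)\tau_0=0$$

for some $\gamma$ in the interval of Lemma B.1. Solving gives $k=\mathsf k(\gamma)$.

**Step 3: the limit.** We claim that

$$\rho^2\big(1-F(\rho;K,\tau)\big)\longrightarrow\frac{K+(d-1)\tau}2\qquad(\rho\to\infty). \tag{9}$$

Let $X=\rho e+\sqrt\tau\xi$. The event $\sqrt\tau\|\xi\|>\rho/2$ has probability $o(\rho^{-2})$. On its complement, with $\varphi$ evaluated at $K/\|X\|^2$,

$$1-\varphi\frac{X_1}{\|X\|}=(1-\varphi)+\varphi\frac{\|X\|^2-X_1^2}{\|X\|(\|X\|+X_1)}.$$

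We have $1-\varphi(s)\le s/2$ and $\varphi'(0)=-1/2$. After multiplication by $\rho^2$, the right side is therefore dominated by $2K+2\tau\|\xi\|^2$, and (9) follows.

By Step 2, $k(\rho)$ lies between positive constants. Inserting (9) into (8) gives

$$k(\rho)^2\longrightarrow\frac{K_1+(d-1)\tau_0}{K_\beta+(d-1)\tau_0}=\mathsf k(d-1)^2 .$$

This completes the proof. ∎

### B.3 Proof of Theorem 3.2

The errors satisfy $\rho_{t+1}=|1-k(\rho_t)|\rho_t$. Also, $\mathsf k(\gamma)\le2$ is equivalent to $4/\beta^2+9\gamma T^2/\pi^2\ge1$.

If $\beta\le1$, then (1) holds and $0<k\le1$. If $\beta>1$, then $\mathsf k$ is strictly decreasing, and

$$1<\mathsf k\big(\tfrac{\pi^2}6(d+2)\big)<k(\rho)<\mathsf k(d-1). \tag{10}$$

Thus (1) implies $|1-k(\rho)|<1$ for all $\rho>0$. The errors decrease, and continuity of $k$ rules out a positive limit.

If (1) fails, then $k(\rho)\to\mathsf k(d-1)>2$. Beyond some radius, each round multiplies the error by at least a constant greater than one. So $\rho_t\to\infty$, with the stated limiting ratio. Under the last hypothesis of the theorem, the lower bound in (10) exceeds $2$, and the growth occurs at every radius. ∎

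**Finitely many gradient steps.** By (8), $k_0=h'(0)/f'(0)$. Let $\Delta_j$ be the displacement toward $\theta$ after $j$ gradient steps from $z$. By (6),

$$\Delta_0=0,\qquad\Delta_{j+1}=\Delta_j+\eta\sqrt{2T/\pi}\,\big[h(\rho)-f(\Delta_j)\big].$$

Differentiating at $\rho=0$ gives $\Delta_J'(0)=k_0(1-(1-\eta a)^J)$, with $a=\sqrt{2T/\pi}\,f'(0)$.

### B.4 Proof of Proposition 3.3

Fix $k>0$ and put $w=(1-k)\rho e$. The PL term of response $i$ lies between the maximum and the sum of the $\ell_{ij}$, over the responses $j$ ranked below $i$. Hence

$$0\le\binom n2L_{\rm BT}-L_n\le\sum_{i,j,j'\text{ distinct}}\mathbb E\min(\ell_{ij},\ell_{ij'}). \tag{11}$$

Write $y_i=\rho e+\sqrt{T/2}\,\xi_i$ and $B=1+\max_i(\|\xi_i\|^2+|G_i|)$. Let $Z_{ij}=\sqrt{2T}\rho\,(\xi_{j1}-\xi_{i1})$. The reward difference between $i$ and $j$ is $Z_{ij}+O(B)$, and their score difference under $w$ is $kZ_{ij}+O(B)$.

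The event $B>\log^2\rho$ contributes $o(1/\rho)$ to (11), because the losses are $O(\rho B)$ and $B$ has exponential tails. Outside this event there are two cases.

- If $|Z_{ij}|>\log^3\rho$, the two differences have the same sign, and $\ell_{ij}\le e^{-\Omega(\log^3\rho)}$.
- Otherwise, $\ell_{ij}=O(\log^3\rho)$.

The probability that both $(i,j)$ and $(i,j')$ fall in the second case is $O(\rho^{-2}\log^6\rho)$. So (11) is $o(1/\rho)$.

Put $k_\infty=\mathsf k(d-1)$. By (6) and (9),

$$\rho\,\partial_kL_{\rm BT}\longrightarrow C(k_\infty^{-2}-k^{-2})$$

locally uniformly in $k>0$, for some $C>0$. Thus, for small fixed $\varepsilon$ and large $\rho$, the loss $L_n$ is smaller at $k_\infty$ than at $k_\infty\pm\varepsilon$. By convexity, its minimum along the axis lies between these two points. By rotational symmetry this is a global minimum. It is unique because the expected Hessian is positive definite. Divergence follows as in B.3. ∎

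### B.5 Proof of Theorem 3.4

Let $\mathcal I(x)=\mathbb Ee^{x\omega_1}$, where $\omega$ is uniform on the unit sphere, and let $u(x)=x\mathcal I'(x)/\mathcal I(x)$. We use three standard Bessel function facts [15, §§3.7, 7.23, 15.41]:

$$\mathcal I''+\frac{d-1}x\mathcal I'=\mathcal I,\qquad
\mathcal I(x)=\prod_{i\ge1}\Big(1+\frac{x^2}{j_i^2}\Big),\qquad
u(x)=x-\frac{d-1}2+o(1)\quad(x\to\infty). \tag{12}$$

Here $j_i$ are the positive zeros of $J_{d/2-1}$. In particular, $u(x)=\sum_i2x^2/(x^2+j_i^2)$ is increasing on $[0,\infty)$ and is concave as a function of $x^2$. Also $0\le u(x)\le x$.

**Lemma B.2.** *If $d\ge3$, then $u$ is convex on $[0,\infty)$.*

*Proof.* The differential equation in (12), followed by two differentiations, gives

$$xu'=x^2-u^2-(d-2)u,\qquad xu''=2x-(d-1+2u)u',$$

$$(x^d\mathcal I^2u'')'=2x^{d-1}\mathcal I^2(1-u'^2).$$

We have $u'(0)=0$ and $u'\ge0$. By the third identity, it suffices to show that $u'$ never reaches $1$.

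Suppose it first does so at $x$. Then $u''(x)>0$, and the second identity gives $x-\frac12>u+\frac{d-2}2>0$. But the first identity gives

$$\Big(x-\frac12\Big)^2-\Big(u+\frac{d-2}2\Big)^2=\frac{1-(d-2)^2}4\le0,$$

a contradiction. ∎

**Step 1: the minimizer overshoots.** By (4), $L_{\rm PL}$ is an affine function plus an average of log-Laplace transforms of full-dimensional measures. It is finite by B.1, and is therefore strictly convex and continuously differentiable.

Let $b=1+T$. Tilting $\mathcal N(z,\frac T2I)$ by $e^{-\|w-y\|^2}$ gives $\mathcal N\big(\frac{z+Tw}b,\frac T{2b}I\big)$. From now on, measure lengths in units of $\sqrt{T/(2b)}$, keeping the letter $\rho$. This does not change gains. For a trial answer $w=-\lambda z$ with $0\le\lambda<1/T$, put

$$\kappa=\frac1{1-T\lambda},\qquad M=b\kappa,\qquad c=\frac\rho M .$$

Let $Y\sim\mathcal N(\rho e,bI)$ and $R=\|Y\|$. Given $R$, let $Y^*$ have the law $\mathcal N(ce,I)$ conditioned on $R^*:=\|Y^*\|\ge R$.

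Differentiating (4) shows that $\nabla L_{\rm PL}$ is a positive multiple of $(\Psi(\lambda)-\rho)e$, where $\Psi(\lambda)=\mathbb EY_1^*$. So $\Psi$ is continuous and strictly decreasing. Conditioning on the norms gives

$$c\,(\Psi(\lambda)-\rho)=\mathbb E\,u(cR^*)-\kappa^{-1}\mathbb E\,u(\kappa cR). \tag{13}$$

At $\lambda=0$ this is positive, since $\kappa=1$ and $R^*>R$. As $\lambda\to1/T$, we have $c\to0$ and $\Psi\to0$. So $\Psi(\lambda)=\rho$ has a unique root in $(0,1/T)$. It gives the minimizer, with $k(\rho)=1+\lambda$.

**Step 2: the limit at infinity.** Fix a trial value $\lambda\in(0,1/T)$ and let $\rho\to\infty$. Then $R/c\to M>1$ in probability. Given $R$, the log-density of $c(R^*-R)$ has derivative

$$\frac{d-1}{cr}-\frac rc+\frac{u(cr)}{cr},\qquad r=R+\frac yc,$$

at each $y\ge0$. As $R/c\to M$, this tends to $-(M-1)$ locally uniformly in $y$.

On the event $R\ge c(1+M)/2$, and for large $c$, the derivative is at most $-(M-1)/4$ for all $y\ge0$. On this event the conditional mean of $c(R^*-R)$ is therefore uniformly bounded, and it tends in probability to $1/(M-1)$. The complementary event has probability $e^{-\Omega(c^2)}$. There $\mathbb E[R^*\mid R]=O(c)$, since this conditional mean is increasing in $R$. Consequently,

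$$c\,\mathbb E(R^*-R)\longrightarrow\frac1{M-1}.$$

The function $u(x)-x$ is bounded. So (12) and (13) yield

$$c\,(\Psi(\lambda)-\rho)\longrightarrow\frac1{M-1}-\frac{d-1}2\Big(1-\frac1\kappa\Big)
=\frac{1-T\lambda}{T(1+\lambda)}-\frac{(d-1)T\lambda}2 .$$

The limit is strictly decreasing in $\lambda$ and vanishes at the root $\lambda_\infty$ of (2). Since $\Psi$ is monotone, $k(\rho)-1\to\lambda_\infty$.

Now $\lambda_\infty-1$ has the sign of $1-T-(d-1)T^2$, which is the sign of $T_c-T$. Part 1 follows as in B.3. If $T>T_c$, choose $\rho_*$ beyond which $k-1<1$. Then $\rho_{t+1}\le\max(\rho_t,\rho_*/T)$, which proves part 2.

**Step 3: a bound at every distance.** For $d=2$, the hypothesis of part 3 gives $T>1$, so $k-1<1/T$ suffices. Assume $d\ge3$, and let $\lambda$ be the root from Step 1.

Let $X\sim\mathcal N(ce,I)$ and $Q=\|X\|^2/2$. The density of $Q$ is

$$p(s)\propto s^{d/2-1}e^{-s}\,\mathcal I(c\sqrt{2s}).$$

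It is log-concave by the product formula in (12). Hence its hazard rate $H(s)=p(s)/\Pr(Q\ge s)$ is nondecreasing. The mean excess $m(s)=\mathbb E[Q-s\mid Q\ge s]$ therefore satisfies

$$m'=Hm-1\in[-1,0].$$

Define

$$q(s)=\frac{u(c\sqrt{2s})}{c^2},\qquad
\tilde q(s)=\frac{u(\kappa c\sqrt{2s})}{\kappa c^2},\qquad
g(s)=\mathbb E[q(Q)\mid Q\ge s]-1 .$$

With $S=R^2/2$, we have $cq(Q)=\mathbb E[X_1\mid Q]$ and $c\tilde q(S)=\mathbb E[Y_1\mid S]$. Since $\mathbb EY_1=\mathbb EY_1^*=\rho$,

$$\mathbb E\tilde q(S)=M,\qquad\mathbb Eg(S)=M-1 .$$

The divergence theorem gives $\mathbb E[(X_1-c)\mathbf 1\{Q\ge s\}]=cq(s)p(s)$. Thus $g=qH$, and so $mg=q(1+m')$.

By concavity of $q$, the bound $Hm\le1$, and Lemma B.2,

$$g'=H(1+g-q)\le Hm\,q'\le q'\le\tilde q' .$$

So $\tilde q-g$ is nondecreasing. Also $q\le\tilde q$, since both vanish at zero.

Evaluate all these functions at $S$. Since $m$ is nonincreasing, Chebyshev's association inequality applies. Together with Gaussian integration by parts in $Y_1$, it gives

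$$\operatorname{Cov}(m,g)\ge\operatorname{Cov}(m,\tilde q)=b\,\mathbb E[\tilde q\,m'].$$

It follows that

$$(M-1)\,\mathbb Em=\mathbb E[mg]-\operatorname{Cov}(m,g)
\le\mathbb E\big[q(1+m')-b\tilde q\,m'\big]\le b\,\mathbb E\tilde q=bM. \tag{14}$$

The differential equation in (12) gives $\mathbb E[\|X\|^2-X_1^2\mid Q]=(d-1)q(Q)$. Computing $\mathbb E\|Y^*\|^2$ in two ways, we find

$$\rho^2+bd+2\,\mathbb Em=\mathbb E(Y_1^*)^2+(d-1)M\ge\rho^2+(d-1)M .$$

Combining this with (14) and dividing by $b$ gives $(d-1)(\kappa-1)\le3+2/(M-1)$. Equivalently,

$$(d-1)T\lambda\le(1-T\lambda)\Big(3+\frac{2(1-T\lambda)}{T(1+\lambda)}\Big). \tag{15}$$

On $[0,1/T]$, the left side increases in $\lambda$ and the right side decreases. Suppose $\sup_\rho\lambda\ge1$. Then $T\le1$, and (15) holds at $\lambda=1$. There it reads

$$d+1\le T^{-2}+T^{-1}.$$

But the hypothesis $1/T\le\sqrt d-\frac12$ gives $T^{-2}+T^{-1}\le d-\frac14$. This contradiction shows that $\sup_\rho\lambda<1$, which proves part 3. ∎

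### B.6 Proof of Theorem 4.1

Write $z_0=x_0e$. By (6) and induction, $z_{t+1}=x_{t+1}e$, where $x_{t+1}$ is the root of

$$w\longmapsto\sum_{s=0}^t\big[f(w-x_s)+h(x_s)\big].$$

The root exists and is unique, because $f$ increases from $-1$ to $1$ and $|h|<1$. At $w=x_t$ the sum equals $h(x_t)$. Therefore

$$\sum_{s=0}^t\big[f(x_t-x_s)-f(x_{t+1}-x_s)\big]=h(x_t). \tag{16}$$

If some $x_t=0$, the sequence stays there. Assume this never happens.

**Boundedness.** By symmetry, consider a step with $x_t>0$. Then $x_{t+1}<x_t$, and every term of (16) is positive.

The term $s=t$, together with (8), gives $x_t-x_{t+1}\le k(x_t)x_t$. The gain is bounded, so this bounds $|x_{t+1}|$ by a constant when $x_t\le|x_0|$.

Suppose instead that $x_t>|x_0|$ and $x_{t+1}<-|x_0|$. Then $t\ge1$, and the terms $s=0$ and $s=t$ are each at least $f(|x_{t+1}|-|x_0|)$. Hence $|x_{t+1}|<|x_0|+f^{-1}(1/2)$.

In all cases $|x_{t+1}|\le\max(|x_t|,C)$, with $C$ independent of $t$. The sequence is bounded.

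**Convergence and rate.** Applying the mean value theorem to (16) gives

$$x_{t+1}=(1-\alpha_t)x_t,\qquad
\alpha_t=\frac{h(x_t)/x_t}{\sum_{s=0}^tf'(\zeta_t-x_s)},$$

where $\zeta_t$ lies between $x_t$ and $x_{t+1}$. On bounded sets, $f'$ lies between positive constants. So does $h(x)/x$, by (8) and Theorem 3.1. Thus $\alpha_t=\Theta(1/t)$, and $x_t\to0$.

It follows that $t\alpha_t\to h'(0)/f'(0)=k_0$. Summing $\log(1-\alpha_t)$ over large $t$ gives

$$\log|x_t|=-(k_0+o(1))\log t .$$

Positivity of $k_0$ and its monotonicity in $\beta$ follow from Theorem 3.1 by letting $\rho\to0$. ∎
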